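# THE EXACT RATE OF STRONG APPROXIMATION FOR THE TWO DIMENSIONAL EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

We determine how closely the empirical process of $n$ independent uniform points in the unit square can be approximated by a Brownian bridge. On the scale of counts, the smallest attainable uniform error has order $(\log n)^{3/2}$. The same order is optimal for approximating the one dimensional uniform empirical process, jointly in the sample size, by a Kiefer process. Thus the bounds $(\log n)^2$ of Komlós, Major and Tusnády (1975) and Tusnády (1977) can be improved, but not to $\log n$. We apply the result to regression estimators when the errors are independent of the design. For uniform points in dimension $d\ge3$ we prove a lower bound of order $(\log n)^{d-3/2}$.

*Key words and phrases.* Strong approximation, empirical process, Kiefer process, Riesz product, nonparametric regression.

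**1. Introduction and background.** Let $(U_i,V_i)$, $i=1,2,\ldots$, be independent and uniformly distributed on $[0,1]^2$. Put

$$\alpha_n(s,t)=\sum_{i=1}^n[I(U_i\le s,V_i\le t)-st],\qquad \beta(k,t)=\sum_{i=1}^k[I(V_i\le t)-t].\tag{1.1}$$

The Gaussian counterparts of these processes are the Brownian bridge $B$ and the Kiefer process $\Gamma$. Both are continuous and centered, with covariances $(s\wedge s')(t\wedge t')-ss'tt'$ and $(k\wedge k')(t\wedge t'-tt')$ respectively. We ask how small the errors

$$\Delta_n=\sup_{s,t}|\alpha_n(s,t)-n^{1/2}B(s,t)|,\qquad \Delta_n^*=\max_{k\le n}\sup_t|\beta(k,t)-\Gamma(k,t)|\tag{1.2}$$

can be made by constructing the sample and the Gaussian process on one probability space.

Kiefer (1972) obtained $\Delta_n^*=O(n^{1/3}(\log n)^{2/3})$ a.s. Komlós, Major and Tusnády (1975) reduced this to $(\log n)^2$, and Tusnády (1977) gave the same bound for $\Delta_n$. Detailed proofs are in Castelle and Laurent-Bonvalot (1998). The one dimensional theory shows that neither error can have smaller order than $\log n$; see Csörgő and Révész (1981, Chapter 4). To our knowledge the gap between $\log n$ and $(\log n)^2$ has not been narrowed from either side.

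In dimension $d$, Beck (1985) proved the lower bound $(\log n)^{(d-1)/2}$. Cattaneo, Masini and Underwood (2026) give a recent account of the multivariate bounds. The question on colorings of point sets that is also called Tusnády's problem (Wengiel, 2026) is a different one.

Tusnády's theorem is a standard tool in nonparametric regression. It was used by Johnston (1982) and Mack and Silverman (1982). Härdle (1984) based his law of the iterated logarithm for regression estimators on it, and its error term is the source of the factor $(\log n)^2$ in his main condition. He also pointed out that it was not known whether a comparable rate holds in higher dimensions.

We show here that the optimal order of both errors in (1.2) is $(\log n)^{3/2}$. The results are stated in Section 2 and proved in Section 3. They concern the uniform distribution, or equivalently independent continuous coordinates. Section 4 treats regression with errors independent of the design. Section 5 shows that even the order $(\log n)^2$ is impossible when $d\ge4$.

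The upper bound uses the classical dyadic construction. The gain comes from cancellation among its errors, including the conditional means of the hypergeometric variables. Cancellation among dyadic coupling errors was exploited for other index classes by Rio (1994); see also Koltchinskii (1994).

The lower bound starts from the familiar fact that skewness forces an error of order one in a Gaussian coupling of a single sum (see Rio, 2011). We accumulate these errors over rectangles of many sizes and shapes by means of a Riesz product. Riesz products were used by Halász (1981) in discrepancy theory, and by Temlyakov (1995) in connection with the small ball inequality of Talagrand (1994). Those products run over rectangles of one area. Ours runs over many areas, and each factor is recentered with respect to the preceding ones.

**2. The rate of approximation.** The letters $c,C$ denote positive absolute constants, which may change from line to line.

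THEOREM 1. *For each $n\ge2$ the sample and a Brownian bridge can be constructed on one probability space so that*

$$P\{\Delta_n>C(\log n)^{1/2}(\log n+x)\}\le e^{-x},\qquad x\ge0.\tag{2.1}$$

THEOREM 2. *The sequence $V_1,V_2,\ldots$ and a Kiefer process can be constructed on one probability space so that* (2.1) *holds with $\Delta_n^*$ in place of $\Delta_n$, for all $n\ge2$. In particular, $\Delta_n^*=O((\log n)^{3/2})$ a.s.*

No construction gives a smaller order.

THEOREM 3. *Let $n\ge2$. For every Brownian bridge and every Kiefer process defined on the same space as the sample,*

$$P\{\Delta_n<c(\log n)^{3/2}\}\le Cn^{-1/8},\qquad P\{\Delta_n^*<c(\log n)^{3/2}\}\le Cn^{-1/8}.\tag{2.2}$$

*Consequently, every Kiefer process defined on the same space as $V_1,V_2,\ldots$ satisfies*

$$\limsup_{n\to\infty}\,(\log n)^{-3/2}\sup_t|\beta(n,t)-\Gamma(n,t)|\ge c\quad\text{a.s.}$$

For the upper bounds we need a quantile inequality of a standard type; see Mason and Zhou (2012). Let $\Phi$ be the standard normal distribution function.

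LEMMA 1. *Let $Z$ be a finite sum of independent centered random variables bounded by $4$ in absolute value. Let $\sigma^2$ be its variance and $F^{-1}$ its quantile function. Then*

$$|F^{-1}(\Phi(z))-\sigma z|\le C(1+z^2),\qquad z\in\mathbb R.$$

The lower bound rests on a functional that separates Poisson from Gaussian noise. Consider a square $(0,w]^2$ divided by horizontal and vertical lines into cells $\omega$, with areas $|\omega|$. For an array $\xi=(\xi_\omega)$ put

$$\|\xi\|=\max_{x,y}\Big|\sum_{\omega\subset(0,x]\times(0,y]}\xi_\omega\Big|,$$

where $(x,y)$ runs over the grid points.

LEMMA 2. *Let $D$ be a sufficiently large integer, let $M=2^D$, and let $H$ be an integer with $D^3\le H\le M^{1/2}$. There are an integer $w\le2^{14DH}$, a grid on $(0,w]^2$ with integer coordinates, and a smooth function $\Lambda$ of the array $\xi$ with the following properties.*

(i) $|\Lambda(\xi)|\le2\sum_\omega|\xi_\omega|$.

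(ii) $|\Lambda(\xi)-\Lambda(\xi')|\le2\|\xi-\xi'\|$ *whenever both arrays lie in*
$$\mathcal C=\{\xi:|\xi_\omega|\le M|\omega|^{1/2}\text{ for all }\omega\}.$$

(iii) *Let the $\xi_\omega$ be independent and centered, with variances $|\omega|$. If they are normal, then $E\Lambda(\xi)=0$. If they are centered Poisson variables, then $E\Lambda(\xi)\ge c(DH)^{3/2}$.*

**3. Proofs.**

PROOF OF LEMMA 1. The large deviation theorem of Feller (1943) for bounded summands gives

$$\big|\log P(\pm Z>\sigma x)-\log(1-\Phi(x))\big|\le C(1+x^3)/\sigma$$

for $\sigma\ge C$ and $0\le x\le c\sigma$. The derivative of $-\log(1-\Phi(x))$ is at least $c(2+x)$ on $[-1,\infty)$. Hence $P(Z\le\sigma x)$ lies between the two numbers $\Phi(x\pm C(1+x^2)/\sigma)$ when $\sigma\ge C$ and $|x|\le c\sigma$. This proves the lemma if $\sigma$ exceeds a large multiple of $1+|z|$. Otherwise Bernstein's inequality gives

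$$|F^{-1}(\Phi(z))|\le C[\sigma(1+|z|)+1+z^2]\le C(1+z^2),$$

and $|\sigma z|\le C(1+z^2)$ as well. ∎

PROOF OF THEOREM 1. Put $\ell=\lceil\log_2n\rceil$. With Theorem 2 in mind we treat two designs at once. The *random design* is that of Theorem 1. In the *fixed design*, $n=2^\ell$ and $U_i=i/n$. Write

$$\nu(f)=\sum_{i=1}^nf(U_i,V_i)-n\int f.$$

Dyadic intervals are open on the left, and have level $a$ if their length is $2^{-a}$. If $f$ is constant in its first variable on the intervals of level $\ell$, then in both designs

$$\sum_iEf(U_i,V_i)=n\int f.\tag{3.1}$$

Let $G(f)=n^{1/2}\int f\,dB$ in the random design and $G(f)=\int f(s,t)\,d\Gamma(ns,t)$ in the fixed design. In both cases $\operatorname{var}G(f)\le n\int f^2$.

Let $h_I$ equal $1$ on the left half of the dyadic interval $I$, $-1$ on its right half, and $0$ elsewhere. The values of $G$ at the functions $h_I\otimes1$, $1\otimes h_J$ and $h_I\otimes h_J$ are independent normal variables, with variance $n$ times the area of the support. The exception is that $G(h_I\otimes1)=0$ in the fixed design, where also $\nu(h_I\otimes1)=0$ at levels below $\ell$.

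*The construction.* List the Haar coefficients of $\nu$ with levels below $\ell$ in the following order:

1. the $\nu(h_I\otimes1)$, by increasing level (random design only);
2. the $\nu(1\otimes h_J)$, by increasing level;
3. the $\nu(h_I\otimes h_J)$, in lexicographic order of the pair of levels $(a,b)$.

Using independent randomization at atoms, write each coefficient as $F^{-1}(\Phi(z))$. Here $F$ is its conditional distribution function given the past, and $z$ is standard normal and independent of the past. The past consists of the earlier coefficients and randomizations. Use these variables $z$ as the standardized Haar coefficients of $G$, and choose the remaining coefficients of $G$ independently. This defines $B$, or $\Gamma$ up to time $n$.

Given the past, a coefficient of the first two kinds is a sum of fair signs, one for each observation in its support. For $R=I\times J$, let $N_R$ be the number of observations in $R$, and put

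$$\lambda_R=n|R|,\qquad A_R=\nu(h_I\otimes1_J),\qquad A_R'=\nu(1_I\otimes h_J).$$

The variables $N_R,A_R,A_R'$ are determined by the coefficients preceding $\nu(h_I\otimes h_J)$. They give the margins of the $2\times2$ table of counts in the quarters of $R$.

Given the past, this table is hypergeometric. To see this, let $R$ have levels $(a,b)$. Condition on all the $U_i$ and on the unordered sets $\{V_i:U_i\in I\}$ for all $I$ of level $a$. By exchangeability, the subset belonging to the left half of $I$ is uniformly distributed given its size, independently for different $I$. Condition further on how many of its elements lie in each $J$ of level $b$. The choices in different rectangles are then independent and uniform. We have now conditioned on all coefficients of earlier shapes, and the claim follows.

Thus $\nu(h_I\otimes h_J)$ has conditional mean $A_RA_R'/N_R$ and conditional variance

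$$\sigma_R^2=\frac{(N_R-A_R^2/N_R)(N_R-A_R'^2/N_R)}{N_R-1},\tag{3.2}$$

with the convention $0/0=0$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Lemma 1 therefore gives

$$(\nu-G)(h_I\otimes h_J)=\frac{A_RA_R'}{N_R}+(\sigma_R-\lambda_R^{1/2})z_R+\rho_R,\tag{3.3}$$

where $\rho_R$ is conditionally centered and $|\rho_R|\le C(1+z_R^2)$. In particular,

$$E(e^{\theta\rho_R}\mid\text{past})\le e^{C\theta^2},\qquad|\theta|\le c.\tag{3.4}$$

The same formulas hold for coefficients of the first two kinds, without the first term of (3.3) and with $\sigma_R^2=N_R$.

Now fix $s,t\in2^{-\ell}\mathbb Z\cap(0,1]$. Let $I_a\ni s$ and $J_b\ni t$ have levels $a$ and $b$. The subscript $ab$ refers to the rectangle $I_a\times J_b$. We have

$$1_{(0,s]}=s+\sum_{a<\ell}u_ah_{I_a},\qquad1_{(0,t]}=t+\sum_{b<\ell}v_bh_{J_b},\qquad0\le u_a,v_b\le\tfrac12.$$

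Hence the approximation error at $(s,t)$ is

$$t\,e_1(s)+s\,e_2(t)+\sum_{a,b<\ell}u_av_b(\nu-G)(h_{I_a}\otimes h_{J_b}),\tag{3.5}$$

where $e_1(s)=(\nu-G)(1_{(0,s]}\otimes1)$ and $e_2(t)=(\nu-G)(1\otimes1_{(0,t]})$.

Let $\tau\ge\ell$. We say that a bound holds *with high probability* if it fails with probability at most $C\ell e^{-\tau}$. We show that (3.5) is at most $C\ell^{1/2}\tau$ in absolute value with high probability.

*The marginal terms.* Put $\delta_b=N_{0b}^{1/2}-\lambda_{0b}^{1/2}$ and $y_b=A_{0b}'/N_{0b}^{1/2}$. Then $\delta_0=0$ and $|\delta_{b+1}|\le2^{-1/2}(|\delta_b|+|y_b|)$, so $\sum\delta_b^2\le6\sum y_b^2$.

Given the past, $y_b$ is a normalized sum of signs, and $E(e^{y_b^2/4}\mid\text{past})\le2^{1/2}$. By Jensen's inequality, $E\exp(\theta\sum\delta_b^2)\le e^{C\ell\theta}$ for $0\le\theta\le1/24$.

Now $e_2(t)=\sum_bv_b(\delta_bz_b+\rho_b)$. The exponential martingale and the Cauchy–Schwarz inequality give

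$$E\exp\Big(\theta\sum v_b\delta_bz_b\Big)\le\Big[E\exp\Big(2\theta^2\sum\delta_b^2\Big)\Big]^{1/2}.$$

Using (3.4) and the Cauchy–Schwarz inequality once more, we obtain

$$Ee^{\theta e_2(t)}\le e^{C\ell\theta^2},\qquad|\theta|\le c.\tag{3.6}$$

The same bound holds for $e_1(s)$. Both terms are therefore $O(\tau)$ with high probability.

*A bound on squares.* Let $\mathcal A=\{(a,b):a,b<\ell,\ \lambda_{ab}\ge C_0\tau\}$, where $C_0\ge1$. We claim that with high probability, for every $a$,

$$\sum_{b:(a,b)\in\mathcal A}\frac{(N_{ab}-\lambda_{ab})^2+A_{ab}^2+A_{ab}'^2}{\lambda_{ab}}\le C_1\tau,\tag{3.7}$$

where $C_1\ge1$ does not depend on $C_0$.

Each of the three sums has the form $\sum_b\nu(f_b)^2/\lambda_{ab}$ with $|f_b|\le1_{I_a\times J_b}$. For a unit vector $(\theta_b)$, the function $f=\sum_b\theta_b\lambda_{ab}^{-1/2}f_b$ satisfies

$$\sup|f|\le(2/\tau)^{1/2},\qquad n\int f^2\le\sum_{b,b'}|\theta_b\theta_{b'}|2^{-|b-b'|/2}\le6.$$

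By (3.1) and Bernstein's inequality, $P\{|\nu(f)|>C\tau^{1/2}\}\le2e^{-3\tau}$. The unit sphere has a $\frac12$-net with at most $5^\ell\le e^{2\tau}$ points. A union bound over this net and over $a$ proves (3.7).

Take $C_0=100C_1$. On the event (3.7) we then have $|N_{ab}-\lambda_{ab}|\le\lambda_{ab}/10$ throughout $\mathcal A$.

*The large rectangles.* We sum the three terms of (3.3) over $\mathcal A$, with weights $u_av_b$. By (3.4), the terms $\rho_{ab}$ contribute at most $C(\ell\tau^{1/2}+\tau)\le C\ell^{1/2}\tau$ with high probability.

For the other two terms we use the exponential supermartingale inequality. If the increments of a martingale $S$ are conditionally normal, or conditionally weighted sums of independent signs, and $W$ is the sum of their conditional variances, then

$$P\{|S|>x,\ W\le v\}\le2e^{-x^2/(2v)}.\tag{3.8}$$

By (3.2), $|\sigma_R^2-\lambda_R|\le C(1+|N_R-\lambda_R|+|A_R|+|A_R'|)$. Hence on the event (3.7),

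$$\sum_{\mathcal A}(\sigma_{ab}-\lambda_{ab}^{1/2})^2\le\sum_{\mathcal A}\frac{(\sigma_{ab}^2-\lambda_{ab})^2}{\lambda_{ab}}\le C\ell\tau.$$

So (3.8) bounds the contribution of the second term of (3.3) by $C\ell^{1/2}\tau$ with high probability.

The conditional means form a martingale in a different filtration. Let $\mathcal H_b$ be generated by all the $U_i$ and the first $b$ binary digits of all the $V_i$. Their sum is

$$\sum_{\mathcal A}u_av_b\frac{A_{ab}A_{ab}'}{N_{ab}}=\sum_b\ \sum_{i:V_i\in J_b}h_{J_b}(V_i)\Big[v_b\sum_{a:(a,b)\in\mathcal A}u_a\frac{A_{ab}}{N_{ab}}1_{I_a}(U_i)\Big].$$

The brackets are $\mathcal H_b$-measurable. The signs $h_{J_b}(V_i)$ are $\mathcal H_{b+1}$-measurable, and are independent and fair given $\mathcal H_b$. On the event (3.7), the sum of the conditional variances is at most

$$\sum_b\sum_{a,a'}\frac{|A_{ab}A_{a'b}|}{N_{ab}N_{a'b}}N_{a\vee a',b}\le C\sum_b\sum_{a,a'}2^{-|a-a'|/2}\frac{|A_{ab}A_{a'b}|}{(\lambda_{ab}\lambda_{a'b})^{1/2}}\le C\ell\tau,$$

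with all indices in $\mathcal A$. Thus (3.8) again gives the bound $C\ell^{1/2}\tau$.

*The small rectangles.* Let $r$ be the sum of $u_av_b\,h_{I_a}\otimes h_{J_b}$ over the pairs $a,b<\ell$ outside $\mathcal A$. Let $b_a$ be the least $b\ge0$ with $\lambda_{ab}<C_0\tau$.

The sum $\sum_{b_a\le b<\ell}v_bh_{J_b}$ is $1_{(0,t]}$ minus its average at level $b_a$. It is therefore bounded in absolute value by $1_{J_{b_a}}$, and

$$|r|\le\sum_{a<\ell}1_{I_a\times J_{b_a}}.$$

A point that lies in more than $j$ of these rectangles lies in $I_{a+j}\times J_{b_a}$ for some $a$. So the set $\{|r|>j\}$ has area at most $C_0\ell\tau2^{-j}/n$, for $j=0,1,\ldots$. By (3.1),

$$\log Ee^{\theta\nu(r)}\le n\int(e^{\theta r}-1-\theta r)\le C\ell\tau\theta^2,\qquad|\theta|\le\tfrac12.$$

Also $\operatorname{var}G(r)\le C\ell\tau$. Taking $\theta=\pm\frac12\ell^{-1/2}$, we get $|\nu(r)|+|G(r)|\le C\ell^{1/2}\tau$ with high probability. This completes the bound for (3.5).

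*Uniformity.* There are $4^\ell$ grid points. By monotonicity of the counts, the centered empirical process on a grid square lies between its values at the lower left and upper right corners, up to an error of $2$.

The increments of the Gaussian process have variance at most $n(|s-s'|+|t-t'|)$. By the inequalities of Dudley and Borell, its oscillation on a given grid square is at most $C\tau^{1/2}$ with high probability.

The uniform error therefore exceeds $C\ell^{1/2}\tau$ with probability at most $C4^\ell\ell e^{-\tau}$. The choice $\tau=C\ell+x$ gives (2.1), in both designs. ∎

PROOF OF THEOREM 2. Divide the positive integers into consecutive blocks of lengths $2,4,8,\ldots$. Apply the fixed design construction independently in each block. Concatenation gives an i.i.d. uniform sequence and a Kiefer process.

Let $\ell=\lceil\log_2n\rceil$ and $\tau=C\ell+x$. Every $k\le n$ lies in a block $j\le\ell$. The error at $(k,t)$ is the error within that block plus $\sum_{i<j}e_2^{(i)}(t)$, where $e_2^{(i)}$ is the marginal error of block $i$. By the preceding proof, the errors within the first $\ell$ blocks are all at most $C\ell^{1/2}\tau$, except with probability $e^{-x}/2$.

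The bound (3.6) extends to all $t\in[0,1]$. Indeed, passing to the nearest grid point changes $e_2$ by a centered binomial variable and a normal variable, both of variance at most one. By independence of the blocks,

$$E\exp\Big(\theta\sum_{i<j}e_2^{(i)}(t)\Big)\le e^{C\ell^2\theta^2},\qquad|\theta|\le c.$$

So this sum exceeds $C\ell^{1/2}\tau$ in absolute value with probability at most $2e^{-\tau}$. Take a union bound over the relevant $j$ and over $t\in2^{-\ell}\mathbb Z\cap[0,1]$, and pass to all $t$ as above. This proves (2.1) for $\Delta_n^*$. The almost sure bound follows from the Borel–Cantelli lemma with $x=2\log n$. ∎

PROOF OF LEMMA 2. We construct $\Lambda$ so that its derivative in any direction $d$ is, up to a small error, an average of the rectangular partial sums of $d$. Put

$$T=M^7,\qquad\varepsilon=(1000DH)^{-1/2}.$$

Since $H\ge D^3$, we have $4\varepsilon D^2\le\frac12$.

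*The grid.* Place the words $x\in\{1,\ldots,M\}^H$ on the line in lexicographic order, starting at $0$. Consecutive words that first differ in the $a$th letter are placed at distance $T^{2(H-a)}$. The last word is at

$$w\le\sum_{a=1}^HM^aT^{2(H-a)}\le T^{2H}=2^{14DH}.$$

Label the gap between two such words by $(x_{<a},r)$, where $x_{<a}$ is their common prefix and $r,r+1$ are their $a$th letters. Use this subdivision on both axes.

A *node* of type $(a,b)$, $1\le a,b\le H$, is a pair of prefixes $R=(x_{<a},y_{<b})$. It owns the cells $\omega=(R;r,s)$, $1\le r,s<M$. Each of them has area $\sigma_R^2$, where now

$$\sigma_R=T^{2H-a-b}.$$

Write $\xi_R(r,s)$ for the corresponding entries of $\xi$. Write $R'\le R$ if both prefixes of $R'$ are initial segments of those of $R$, and $R'<R$ if in addition $R'\ne R$. A quantity attached to $R$ is *predictable* if it depends only on the $\xi_{R'}$ with $R'<R$.

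*Weighted Haar functions.* Let $p$ be a strictly positive probability vector on $\{1,\ldots,M\}$. Let $I$ be a dyadic block with at least two elements, with left and right halves $I_-$ and $I_+$. Put

$$h_I^p=\frac{2p(I_-)}{p(I)}1_{I_+}-\frac{2p(I_+)}{p(I)}1_{I_-},\qquad\varphi_I^p(r)=\sum_{i>r}p(i)h_I^p(i).$$

The $h_I^p$ are bounded by $2$. They are centered and orthogonal in $L^2(p)$, with squared norms at most $p(I)$. Moreover,

$$\varphi_I^p(r)=\begin{cases}2p(I_+)\,p(I\cap[1,r])/p(I),&r\in I_-,\\ 2p(I_-)\,p(I\cap(r,M])/p(I),&r\in I_+,\\ 0,&r\notin I.\end{cases}\tag{3.9}$$

Thus $0\le\varphi_I^p\le p(I)$. We write $|\varphi_I^p|$ for the Euclidean norm of this vector.

*The Riesz product.* We define $p_R,q_R$ and $g_R$ recursively. For $R=(x_{<a},y_{<b})$ put

$$p_R(i)=\frac1M\prod_{b'<b}\big[1+g_{(x_{<a},y_{<b'})}(i,y_{b'})\big],\qquad q_R(j)=\frac1M\prod_{a'<a}\big[1+g_{(x_{<a'},y_{<b})}(x_{a'},j)\big].\tag{3.10}$$

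With $p=p_R$ and $q=q_R$, define

$$z_{IJ}=\frac{\sum_{r,s}\varphi_I^p(r)\varphi_J^q(s)\xi_R(r,s)}{\sigma_R|\varphi_I^p||\varphi_J^q|},$$

$$F_R=-\varepsilon\sigma_R\sum_{I,J}|\varphi_I^p||\varphi_J^q|\sin z_{IJ},\qquad g_R(i,j)=-\varepsilon\sum_{I,J}h_I^p(i)h_J^q(j)\cos z_{IJ}.$$

Then $|g_R|\le4\varepsilon D^2\le\frac12$. Also, $g_R$ is centered in $i$ under $p_R$ and in $j$ under $q_R$. By induction, (3.10) defines strictly positive probability vectors, so the recursion is well defined. Both vectors are predictable, and

$$\frac{\partial F_R}{\partial\xi_R(r,s)}=\sum_{i>r,\,j>s}p_R(i)q_R(j)g_R(i,j).\tag{3.11}$$

For a pair of words $(x,y)$ write $g_{ab}=g_{(x_{<a},y_{<b})}(x_a,y_b)$, and consider

$$M^{-a-b}\prod_{a'\le a,\ b'\le b}(1+g_{a'b'}).\tag{3.12}$$

Summing (3.12) over $x_a$ gives the same expression with $a-1$ in place of $a$, because $M^{-1}\prod_{b'\le b}(1+g_{ab'})$ is a probability vector in $x_a$. The analogous statement holds for $y_b$. So the expressions (3.12) are the marginal laws of the prefixes under a probability measure $\Psi$ on the grid points.

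The probability $\Psi(R)$ of the pair of prefixes $R$ is predictable. It sums to one over the nodes of each type. Given $R$, the next two letters have law $p_R(i)q_R(j)[1+g_R(i,j)]$.

*The functional.* Let $Q_\omega$ be the $\Psi$-probability that $\omega\subset(0,x]\times(0,y]$. Suppose that $\omega=(R;r,s)$ with $R=(x_{<a},y_{<b})$. Put $r_{a'}=x_{a'}$ for $a'<a$ and $r_a=r$, and define $s_{b'}$ in the same way. By the lexicographic ordering,

$$Q_\omega=\sum_{R'\le R}\ \sum_{i>r_{a'},\ j>s_{b'}}\Psi(R')p_{R'}(i)q_{R'}(j)[1+g_{R'}(i,j)],\tag{3.13}$$

where $(a',b')$ is the type of $R'$. Let $Q_\omega^0$ be the same sum with $g_R$ replaced by zero in the term $R'=R$. It is predictable. It lies in $[0,1]$, since it is the probability of the same event after the law of the next letters at $R$ is replaced by $p_R\otimes q_R$. Define

$$\Lambda(\xi)=\sum_\omega Q_\omega^0\xi_\omega+\sum_R\Psi(R)F_R.\tag{3.14}$$

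Since $|\sin z|\le|z|$ and $\sum_I\varphi_I^p(r)\le D$, we have $|F_R|\le\varepsilon D^2\sum_{r,s}|\xi_R(r,s)|$. This proves (i).

*Proof of* (ii). Put $d=\xi'-\xi$ and $\delta=\|d\|$, so that $|d_\omega|\le4\delta$. Let $\partial$ denote differentiation along the segment from $\xi$ to $\xi'$, which lies in $\mathcal C$.

First differentiate each term of (3.14) with its predictable quantities held fixed. By (3.11) and (3.13), the result is

$$\sum_\omega Q_\omega d_\omega=E_\Psi\sum_{\omega\subset(0,x]\times(0,y]}d_\omega.$$

Its absolute value is at most $\delta$. It remains to bound the effect of the predictable quantities.

Put
$$\eta_R=\max_{i,j}|\partial\log(1+g_R(i,j))|,\qquad\zeta_R=\sum_{R'<R}\eta_{R'}.$$
By (3.10) and (3.12), the logarithmic derivatives of $p_R(i)$, $q_R(j)$, $\Psi(R)$ and of their product are at most $\zeta_R$ in absolute value. For the nonzero values of $h_I^p$ the corresponding bound is $2\zeta_R$. For those of $\varphi_I^p$, and for $|\varphi_I^p|$, it is $3\zeta_R$ by (3.9).

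The Euclidean norms of $\xi_R$ and $d_R$ are at most $M^2\sigma_R$ and $4M\delta$. Therefore

$$|\partial z_{IJ}|\le12M^2\zeta_R+4M\delta/\sigma_R,\qquad\eta_R\le16M^2\zeta_R+4M\delta/\sigma_R.\tag{3.15}$$

Induction now gives

$$\eta_R\le\frac{5M\delta}{\sigma_R},\qquad\zeta_R\le\frac{15M\delta}{T\sigma_R}.\tag{3.16}$$

Indeed, the first bound at all $R'<R$ implies the second at $R$, because $\sum T^{-k-l}\le3/T$ when the sum runs over nonnegative $(k,l)\ne(0,0)$. The first bound at $R$ then follows from (3.15), since $T\ge240M^2$.

We have $\sum_I|\varphi_I^p|\le DM^{1/2}$. The derivative of $\Psi(R)F_R$ through $\Psi(R)$, $p_R$ and $q_R$ is thus at most

$$\Psi(R)\,\varepsilon D^2M\sigma_R(7+12M^2)\zeta_R\le C\Psi(R)M^4\delta/T.$$

These bounds sum to at most $CH^2M^4\delta/T$.

For the cells owned by $R$ we have $\sum|\xi_\omega|\le M^3\sigma_R$. By (3.13),

$$|\partial Q_\omega^0|\le\Psi(R)\zeta_R+\sum_{R'<R}\Psi(R')(\zeta_{R'}+\eta_{R'}).$$

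For a node $R'$ of type $(a,b)$ there are $M^{k+l}$ nodes $R\ge R'$ of type $(a+k,b+l)$. So $\sum_{R>R'}\sigma_R\le3M\sigma_{R'}/T$, and (3.16) gives

$$\sum_\omega|\xi_\omega\,\partial Q_\omega^0|\le CH^2M^5\delta/T.$$

Since $H^2\le M$ and $T=M^7$, the total effect of the predictable quantities is at most $C\delta/M\le\delta$. Hence $|\partial\Lambda|\le2\delta$, which proves (ii).

*Proof of* (iii). By predictability, the first sum in (3.14) has mean zero under both laws. Each $F_R$ is odd in $\xi_R$, so $E\Lambda=0$ in the normal case.

In the Poisson case, condition on the $\xi_{R'}$ with $R'<R$. Then $z_{IJ}=\sum_\omega e_\omega\xi_\omega/\sigma_R$, with fixed $e_\omega\ge0$ and $\sum e_\omega^2=1$. Thus

$$Ee^{iz_{IJ}}=\exp\Big\{\sigma_R^2\sum_\omega\big(e^{ie_\omega/\sigma_R}-1-ie_\omega/\sigma_R\big)\Big\}.$$

The modulus of this number is at least $e^{-1/2}$. Since $\sigma_R\ge1$, its argument lies between $-\sum e_\omega^3/(6\sigma_R)$ and $-\sum e_\omega^3/(7\sigma_R)$. It follows that $-E\sin z_{IJ}\ge c\sum e_\omega^3/\sigma_R$. Consequently

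$$E\Lambda\ge c\,\varepsilon\,E\sum_R\Psi(R)\kappa(p_R)\kappa(q_R),\qquad\kappa(p)=\sum_I\frac{\sum_r\varphi_I^p(r)^3}{\sum_r\varphi_I^p(r)^2}.\tag{3.17}$$

We bound $\kappa(p)$ in terms of the relative entropy $\mathcal E(p)=\sum_ip(i)\log(Mp(i))$. Call $I$ *balanced* if each half carries at least a quarter of its mass. The chain rule and Pinsker's inequality show that the masses of the unbalanced blocks sum to at most $8\mathcal E(p)$. The masses of the balanced blocks with an unbalanced half then sum to at most $32\mathcal E(p)$.

Call $I$ *good* if it has at least four elements and $I,I_-,I_+$ are all balanced. The masses of the good blocks sum to at least $D-1-40\mathcal E(p)$. For a good block, (3.9) gives $\varphi_I^p\ge p(I)/32$ on at least half of the support of $\varphi_I^p$. By Chebyshev's sum inequality, $\sum\varphi^3/\sum\varphi^2$ is at least the mean of $\varphi$ on its support. Hence

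$$\kappa(p)\ge\frac{D-1-40\mathcal E(p)}{64}.\tag{3.18}$$

Finally we bound the entropies, for any fixed array $\xi$. By orthogonality,

$$E_\Psi[\log(1+g_{ab})\mid R]\le E_\Psi[g_{ab}\mid R]=\sum_{i,j}p_R(i)q_R(j)g_R(i,j)^2\le\varepsilon^2D^2$$

for each node $R$ of type $(a,b)$. Since $x_a$ has conditional law $p_R$, (3.10) gives

$$\sum_{R\text{ of type }(a,b)}\Psi(R)\mathcal E(p_R)=\sum_{b'<b}E_\Psi\log(1+g_{ab'})\le H\varepsilon^2D^2=\frac D{1000}.$$

The same holds for $q_R$. By Markov's inequality, in each type the nodes at which both entropies are at most $D/250$ have total $\Psi$-mass at least $\frac12$. At these nodes (3.18) gives $\kappa(p_R),\kappa(q_R)\ge D/128$. There are $H^2$ types, so (3.17) yields

$$E\Lambda\ge c\,\varepsilon H^2D^2\ge c(DH)^{3/2}.\qquad∎$$

PROOF OF THEOREM 3. We may assume that $n$ is large. Apply Lemma 2 with

$$D=\lceil2\log_2\log n\rceil,\qquad H=\lfloor(\log_2n)/(448D)\rfloor.$$

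Its conditions hold, and we have $w\le n^{1/32}$, $M\ge(\log n)^2$ and $DH\ge c\log n$.

Put $m=\lfloor n^{1/4}\rfloor$ and $k=\lfloor n^{1/2}\rfloor$. Place $m$ copies of the grid side by side in $(0,mw]\times(0,w]$. Map this rectangle into the unit square by

$$(x,y)\mapsto(kx/n,\ y/k).$$

Each square of side one goes to a rectangle of area $1/n$. Taking increments of a process over the images of the cells gives $m$ arrays. We do this for $\alpha_n$ and $n^{1/2}B$, and for $\beta(ns,t)$ and $\Gamma(ns,t)$.

For each of these four processes, the joint law of the arrays is within $Cn^{-1/8}$ in total variation of the corresponding independent law in Lemma 2(iii). We check this on the finer grid of unit squares.

For $\alpha_n$, it suffices to compare the total count with a Poisson variable, since the conditional laws given the total agree. Le Cam's inequality gives the bound $(mw^2)^2/n$. For $n^{1/2}B$, the covariance matrix differs from the identity in one direction only, where the variance is $1-mw^2/n$. This gives the bound $Cmw^2/n$.

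For $\beta$ and $\Gamma$, the $mw$ columns of width one are independent, and each corresponds to $k$ observations. The same comparisons give at most $Cw^2/k$ for each column. The total is at most $Cmw^3/k\le Cn^{-1/8}$.

Let $\bar\Lambda$ be the average of $\Lambda$ over the $m$ arrays. Under either independent law, Lemma 2(i) gives $E\Lambda^2\le4w^4$. Hence

$$P\{|\bar\Lambda-E\Lambda|>1\}\le4w^4/m\le Cn^{-1/8}.$$

Since $|\omega|\ge1$, we also have $P\{|\xi_\omega|>M|\omega|^{1/2}\}\le2e^{1-M}$. So all $m$ arrays lie in $\mathcal C$, except with probability $O(n^{-1})$.

These statements concern the empirical process and the Gaussian process separately. Therefore, under any joint distribution, with probability at least $1-Cn^{-1/8}$ all the arrays lie in $\mathcal C$ and

$$\bar\Lambda_{\rm emp}-\bar\Lambda_{\rm Gauss}\ge c(\log n)^{3/2}-2.$$

A rectangular partial sum in one copy is a difference of two values of the process. By Lemma 2(ii), the left side is thus at most $4\Delta_n$, or $4\Delta_n^*$ in the sequential case. This proves (2.2).

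By the Borel–Cantelli lemma, almost surely $\Delta_{2^j}^*\ge c(\log2^j)^{3/2}$ for all large $j$. The indices at which these maxima are attained tend to infinity, and the last assertion follows. ∎

**4. Kernel estimators.** Let $Y_i=m(X_i)+e_i$, where the pairs $(X_i,e_i)$ are i.i.d. Assume that $X_i$ and $e_i$ are independent and have continuous distribution functions. For a left continuous function $K$ of bounded variation, let $v(K)$ be the sum of $\sup|K|$ and its total variation. For two such functions put

$$S_n(K,\psi)=\sum_{i=1}^n\{K(X_i)\psi(e_i)-E[K(X_i)\psi(e_i)]\}.$$

THEOREM 4. *Under the assumptions above, for each $n\ge2$ the sample and a centered Gaussian process $T_n$ with the covariance of $S_n$ can be constructed so that, for all $x\ge0$,*

$$P\Big\{\sup_{v(K),\,v(\psi)\le1}|S_n(K,\psi)-T_n(K,\psi)|>C(\log n)^{1/2}(\log n+x)\Big\}\le e^{-x}.$$

*For every construction, this supremum is at least $c(\log n)^{3/2}$ with probability at least $1-Cn^{-1/8}$.*

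PROOF. Take $X_i=F_X^{-1}(U_i)$ and $e_i=F_e^{-1}(V_i)$ in Theorem 1. For $0<u<1$ we can write $K(F_X^{-1}(u))=\mu_K([u,1])$, where $\mu_K$ is a signed measure of total variation at most $v(K)$. Define $\mu_\psi$ in the same way. Then

$$S_n(K,\psi)=\iint\alpha_n\,d\mu_K\,d\mu_\psi.$$

Define $T_n$ by the same integral with $n^{1/2}B$ in place of $\alpha_n$. It has the required covariance, and $|S_n-T_n|\le v(K)v(\psi)\Delta_n$.

For the converse, restrict $K$ and $\psi$ to indicators of half lines ending at quantiles of rational order. These have $v=2$. On this family $S_n$ is a uniform empirical process, and $n^{-1/2}T_n$ extends by continuity to a Brownian bridge. Now apply Theorem 3. ∎

Consider the estimators $m_n(x)=n^{-1}\sum_iK_r(x;X_i)Y_i$ studied by Härdle (1984). Suppose that $m$ and $K=K_r(x;\cdot)$ are continuous and of bounded variation, and that $|e_i|\le a$. Let $\psi_a$ be the identity clipped at $\pm a$. Then

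$$n[m_n(x)-Em_n(x)]=S_n(Km,1)+S_n(K,\psi_a).$$

With probability at least $1-n^{-2}$, this differs from its Gaussian counterpart by at most

$$C\,v(K)\,[v(m)+a]\,(\log n)^{3/2},$$

simultaneously for all $x$ and all smoothing parameters $r$. The coupling depends on $n$. The lower bound in Theorem 4 concerns the whole class of kernels and scores, and a single kernel may admit a better approximation.

**5. Higher dimensions.** Define $\alpha_n$, $B$ and $\Delta_n$ in the same way for the uniform distribution on $[0,1]^d$. A counting argument improves the exponent $(d-1)/2$ of Beck (1985). In particular, the order $(\log n)^2$ cannot be attained when $d\ge4$.

THEOREM 5. *For $d\ge3$ there is $c_d>0$ such that, for all sufficiently large $n$ and every construction,*

$$P\{\Delta_n\le c_d(\log n)^{d-3/2}\}\le e^{-n}.$$

PROOF. Round every coordinate of every observation up to a multiple of $n^{-2}$. This changes $\alpha_n$ by at most $d^{1/2}$ in $L^2([0,1]^d)$. The result is one of at most $n^{2dn}$ fixed functions $f$.

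The covariance operator of the Brownian sheet has eigenvalues $\prod_{i=1}^d[\pi(k_i-\frac12)]^{-2}$, $k_i\ge1$. The number of $d$-tuples with $\prod k_i\le x$ has order $x(\log x)^{d-1}$. The covariance of $B$ differs from that of the sheet by an operator of rank one. Hence its decreasingly ordered eigenvalues satisfy

$$\mu_j\ge c_d\,j^{-2}(\log j)^{2d-2}.$$

Put $j=\lceil3dn\log n\rceil$ and $\rho^2=e^{-3}jn\mu_j$, so that $\rho\ge c_d(\log n)^{d-3/2}$. The projection of $n^{1/2}B$ on the first $j$ eigenfunctions has density at most $(2\pi n\mu_j)^{-j/2}$. A ball of radius $\rho$ in $\mathbb R^j$ has volume at most $(2\pi e\rho^2/j)^{j/2}$. Therefore $P\{\|n^{1/2}B-f\|_2\le\rho\}\le e^{-j}$ for every $f$, and

$$P\{\Delta_n\le\rho-d^{1/2}\}\le n^{2dn}e^{-j}\le e^{-n}.\qquad∎$$

REMARK. Theorem 5 is only a lower bound, and we do not determine the optimal order for $d\ge3$. In dimension two the same counting argument gives just $(\log n)^{1/2}$. There the exact order comes from the skewness of the counts, through Lemma 2.

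REFERENCES

BECK, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. verw. Gebiete* **70** 289–306.

CASTELLE, N. and LAURENT-BONVALOT, F. (1998). Strong approximations of bivariate uniform empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **34** 425–480.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

CSÖRGŐ, M. and RÉVÉSZ, P. (1981). *Strong Approximations in Probability and Statistics.* Academic Press, New York.

FELLER, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54** 361–372.

HALÁSZ, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory* **2** 79–94. Academic Press, London.

HÄRDLE, W. (1984). A law of the iterated logarithm for nonparametric regression function estimators. *Ann. Statist.* **12** 624–635.

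JOHNSTON, G. (1982). Probabilities of maximal deviations for nonparametric regression function estimates. *J. Multivariate Anal.* **12** 402–414.

KIEFER, J. (1972). Skorohod embedding of multivariate rv's, and the sample df. *Z. Wahrsch. verw. Gebiete* **24** 1–35.

KOLTCHINSKII, V. I. (1994). Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.* **7** 73–118.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent rv's and the sample df I. *Z. Wahrsch. verw. Gebiete* **32** 111–131.

MACK, Y. P. and SILVERMAN, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. verw. Gebiete* **61** 405–415.

MASON, D. M. and ZHOU, H. H. (2012). Quantile coupling inequalities and their applications. *Probab. Surv.* **9** 439–479.

RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

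RIO, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electron. Commun. Probab.* **16** 96–103.

TALAGRAND, M. (1994). The small ball problem for the Brownian sheet. *Ann. Probab.* **22** 1331–1354.

TEMLYAKOV, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* **11** 293–307.

TUSNÁDY, G. (1977). A remark on the approximation of the sample df in the multidimensional case. *Period. Math. Hungar.* **8** 53–55.

VATUTIN, V. A. and MIKHAILOV, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* **27** 734–743.

WENGIEL, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
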